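# One Entropic Parameter Classifies Risk-sensitive Markov Decision Processes up to Approximate Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A prospect map is a monotone, translation invariant rule for evaluating one random transition of a Markov decision process (MDP). We determine what an arbitrary family of such maps can express inside finite MDPs. The answer depends on a single number $\lambda\in[-\infty,\infty]$, a generalized Arrow–Pratt index. If auxiliary states, rewards and decisions are allowed, the family and the entropic map with parameter $\lambda$ on a fair coin simulate each other to any accuracy on bounded payoffs. No convexity, smoothness or law invariance is assumed. The classification holds for the finite-stage and discounted criteria, and for the average criterion when the optimality equation has a solution within a prescribed bound. In particular, any one positively homogeneous non-convex map, such as conditional value at risk, simulates every prospect map. We also determine when the auxiliary decisions can be dropped, and bound the size of the simulation for targets of strictly larger index.

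## 1 Introduction

To model risk in a *Markov decision process* (MDP), one has to choose a rule for evaluating a random transition, and one has to decide how finely the process is divided into states. These choices interact. Consider two agents who are offered a fair bet on \$100 or nothing. The first subtracts a small multiple of the semideviation from the mean and would pay \$49. The second has an exponential utility and would pay about \$38. The first agent looks much less cautious. Yet fair coin flips can be arranged into a game with two outcomes, such that the first agent would pay less than four cents for a \$100 bet on either outcome. For the second agent, no arrangement of flips, side payments and choices brings both prices below \$37.9 (Sec. 7).

Many evaluation rules are in use. Control theory has the exponential utility, or *entropic map* [7], and robust maps [9]. Finance has contributed coherent and convex risk measures [16], and behavioral models use utilities that are neither convex nor concave [19]. Shen, Grünewälder and Obermayer (2011) [18] proposed *prospect maps* as a common framework. They kept only monotonicity, translation invariance and a normalization, in order to cover mixed risk-preferences while retaining dynamic programming.

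This raises the question of how much the framework contains. Which of its instances are really different, and which can be turned into each other by describing the process in more detail?

Earlier work gives partial answers. Every monotone, translation invariant function is a maximum of minima [10, 15], which yields finite approximations [2], and the convex ones are the operators of classical MDPs with possibly infinite action sets [1]. These results say what the worst case and the expectation generate. Laeven and Stadje (2013) [12] studied suprema of penalized entropic risk measures, which are, up to sign, our classes $\mathcal C_\lambda$ with $\lambda\ge0$. Kupper and Schachermayer (2009) [11] showed that the law invariant rules which *reproduce themselves* under nesting are essentially the entropic ones. Nested convex risk measures have also been studied through scaling limits [20] and as approximations on a fixed tree [8], and static risk measures for MDPs have been compared axiomatically [5]. To our knowledge, what an *arbitrary* rule generates has not been determined.

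We obtain the following results.

1) The classes of maps that are closed under rewards, decisions, nesting and limits form a single chain $\{\mathcal C_\lambda\}_{\lambda\in[-\infty,\infty]}$. Hence every family generates the same class as exactly one entropic map on a fair coin (Theorem 4.1). This is an analogue, for dynamic programming, of Post's classification of the closed classes of Boolean functions [13].

2) We characterize the families for which decisions are unnecessary, and those that generate every prospect map without decisions (Theorem 4.2).

3) A target with $n$ arguments and strictly larger index is simulated within $\epsilon$ on a fixed box at a size polynomial in $1/\epsilon$. For finite families of finite index and bounded rewards, the optimal worst-case exponent is $(n-1)/2$ (Theorem 4.3).

4) The index also decides when the MDPs of one family can be refined into those of another. This holds for all three criteria of [18], with a bound on the solution of the optimality equation in the average case (Theorem 5.1).

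Sec. 2 fixes the setup and Sec. 3 introduces the index. Sec. 4 proves the classification, which Sec. 5 transfers to the three criteria. Sec. 6 computes the index of the standard maps, and the last section works out the example above.

## 2 Setup

### 2.1 Markov Decision Processes with Prospect Maps

Inequalities, the maximum $\vee$, and scalar functions act on vectors elementwise. We write $\|v\|_H:=\max_iv_i-\min_iv_i$.

**Definition 2.1.** *A function $f:\mathbb R^n\to\mathbb R$ is* topical *if $v\le w$ implies $f(v)\le f(w)$, and $f(v+c)=f(v)+c$ for all $c\in\mathbb R$. It is a* prospect map *if moreover $f(0)=0$.*

These are the axioms of [18] for one state-action pair. They imply

$$\min_i(v_i-w_i)\le f(v)-f(w)\le\max_i(v_i-w_i).\tag{1}$$

Thus topical functions are nonexpansive in the sup-norm, and their pointwise convergence is uniform on bounded sets. By the Arzelà–Ascoli theorem, every sequence of prospect maps on $\mathbb R^n$ has a convergent subsequence.

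A *family* $\mathcal R$ is any set of prospect maps, with any numbers of arguments. It may consist of one risk measure under all finite distributions, or of a single map. The identity on $\mathbb R$, which evaluates deterministic transitions, is always included.

An *$\mathcal R$-MDP* has finitely many states and actions, and rewards $r(x,a)$. Each pair $(x,a)$ has a list of successors $y_1,\dots,y_k$, possibly with repetitions, and a map $f\in\mathcal R$. We put $R(v|x,a):=f(v(y_1),\dots,v(y_k))$ and

$$F_\alpha(v)(x):=\max_a\{r(x,a)+\alpha R(v|x,a)\},\qquad F:=F_1 .$$

We use the three criteria of [18, Sec. 4].

- The optimal prospect of $T$ stages is $J_T^*=F^T(0)$.
- For $\alpha\in(0,1)$, the optimal discounted prospect $J_\alpha^*$ is the fixed point of the $\alpha$-contraction $F_\alpha$. It is the least $v$ with $v\ge F_\alpha(v)$.
- The optimal average prospect is $J^*=\sup_\pi\liminf_TJ_T(\pi)/T$, where $J_T(\pi)$ is the nested prospect of a Markov policy $\pi$. If the *optimality equation* $F(h)=h+\rho$ has a solution with $\rho\in\mathbb R$, then $J^*\equiv\rho$.

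### 2.2 Schemes and Closed Classes

**Definition 2.2.** *An* $\mathcal R$-scheme *with $n$ exits is an acyclic $\mathcal R$-MDP with a start state and terminal states $1,\dots,n$. Its* value $V(v)$ *is the optimal total prospect at the start, computed by backward induction when exit $i$ pays $v_i$. Its* size *is the number of state-action pairs. It is* uncontrolled *if every non-terminal state has one action.*

Let $\langle\mathcal R\rangle$ be the set of pointwise limits of values of $\mathcal R$-schemes, and $\langle\mathcal R\rangle_0$ the same set for uncontrolled schemes.

**Definition 2.3.** *A set $\mathcal K$ of topical functions is a* closed class *if*

I. *it contains all functions $v\mapsto v_i+c$, and $(s,t)\mapsto s\vee t$;*

II. *it contains the composition $f(g_1,\dots,g_k)$ whenever it contains $f,g_1,\dots,g_k$;*

III. *it is closed under pointwise limits.*

**Remark.** The values of schemes are exactly the finite compositions of members of $\mathcal R$ and of the functions in I. Composition is continuous by Eq. 1. Hence $\langle\mathcal R\rangle$ is the smallest closed class containing $\mathcal R$. The set $\langle\mathcal R\rangle_0$ satisfies the same axioms, except that it need not contain $\vee$.

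### 2.3 Entropic Maps

For a probability vector $p$ and $\lambda\in\mathbb R\setminus\{0\}$, let

$$E^\lambda_p(v):=\frac1\lambda\log\sum_ip_ie^{\lambda v_i}.$$

Let $E_p^0(v):=p\cdot v$, and let $E_p^{-\infty}$ and $E_p^{\infty}$ be the minimum and maximum over the support of $p$. With two arguments we write $E^\lambda_\beta(s,t)$, where $\beta$ is the weight of $s$. Let $p[z]$ be the probability vector proportional to $(p_ie^{z_i})_i$. The following facts are standard.

**(E1)** $E_p^\lambda(v)$ is continuous in $\lambda\in[-\infty,\infty]$. It is strictly increasing in $\lambda$ unless $v$ is constant on the support of $p$. For finite $\lambda$,
$$\partial_\lambda E^\lambda_p(v)=\int_0^1\tau\operatorname{Var}_{p[\tau\lambda v]}(v)\,d\tau .$$

**(E2)** $E^\lambda_p(E^\lambda_{q^1},\dots,E^\lambda_{q^k})=E^\lambda_{q}$ with $q=\sum_jp_jq^j$.

**(E3)** For finite $\lambda$, $E^\lambda_p(z+v)=E^\lambda_p(z)+E^\lambda_{p[\lambda z]}(v)$.

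For finite $\lambda$, define the increasing function $u_\lambda(t):=e^{\lambda t}/\lambda$, with $u_0(t):=t$. Put $f^{[\lambda]}:=u_\lambda\circ f\circ u_\lambda^{-1}$.

**(E4)** If $f(v)=c+E^\lambda_p(v-z)$, then $f^{[\lambda]}$ is affine, with gradient $(p_ie^{\lambda(c-z_i)})_i$.

## 3 The Index of a Prospect Map

### 3.1 Entropic Supports

**Definition 3.1.** *For $\lambda\in[-\infty,\infty]$, let $\mathcal C_\lambda$ be the set of topical functions $f$ such that for every $z$ there is a probability vector $p=p(z)$ with*

$$f(z+v)\ge f(z)+E^\lambda_p(v)\quad\text{for all }v.\tag{2}$$

**Proposition 3.1.**

*(i) $\mathcal C_{-\infty}$ is the set of all topical functions, and $\mathcal C_\lambda=\bigcap_{\mu<\lambda}\mathcal C_\mu$ for $\lambda>-\infty$.*

*(ii) $\mathcal C_\lambda$ is a closed class and contains every $E^\lambda_p$.*

*(iii) For finite $\lambda$, a topical $f$ lies in $\mathcal C_\lambda$ if and only if $f^{[\lambda]}$ is convex.*

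*(iv) $\mathcal C_\infty$ consists of the functions $\max_{i\in I}(v_i+c_i)$. A topical $f$ lies outside $\mathcal C_\infty$ if and only if $f(y\vee y')>f(y)\vee f(y')$ for some $y,y'$.*

*Proof.* (i) The first claim is Eq. 1, and the classes decrease in $\lambda$ by (E1). Suppose Eq. 2 holds at $z$ for pairs $(\mu_k,p^k)$ with $\mu_k\uparrow\lambda$. We may assume $p^k\to p$. Then Eq. 2 holds for $(\mu,p)$ for every finite $\mu<\lambda$, and hence for $(\lambda,p)$.

(ii) The functions in Axiom I satisfy Eq. 2 with point masses. Axiom II follows from monotonicity and (E2). For finite $\lambda$, Axiom III follows by taking a convergent subsequence of the vectors $p$. For infinite $\lambda$ it follows from (i). Finally, $E^\lambda_p\in\mathcal C_\lambda$ by (E3) for finite $\lambda$, and this is clear for infinite $\lambda$.

(iii) By (E4), Eq. 2 gives $f^{[\lambda]}$ an affine support at every point, so it is convex. Conversely, let $\xi$ be a subgradient of $f^{[\lambda]}$ at $u_\lambda(z)$. Monotonicity gives $\xi\ge0$. For $\lambda=0$, translation invariance gives $\sum_i\xi_i=1$. For $\lambda\ne0$, the function $f^{[\lambda]}$ is positively homogeneous, so $\xi\cdot u_\lambda(z)=u_\lambda(f(z))$. In both cases $p_i:=\xi_ie^{\lambda(z_i-f(z))}$ is a probability vector, and the subgradient inequality is Eq. 2.

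(iv) For $\lambda=\infty$, Eq. 2 can be satisfied at $z$ exactly when some $i$ has $f(y)-y_i\ge f(z)-z_i$ for all $y$. If this holds at every $z$, then $f(z)=\max_i(z_i+c_i)$ with $c_i:=\inf_y(f(y)-y_i)\in[-\infty,\infty)$. Conversely, such functions lie in $\mathcal C_\infty$ by (ii), and they preserve $\vee$.

If the condition fails at $z$, then after translations we find vectors $y^i$ with $y^i_i=z_i$ and $f(y^i)<f(z)$. Since $y^1\vee\dots\vee y^n\ge z$, the function $f$ does not preserve $\vee$. □

### 3.2 Categorization

**Definition 3.2.** *The* index *of a topical function is $\iota(f):=\max\{\lambda:f\in\mathcal C_\lambda\}$. The index of a family is $\iota(\mathcal R):=\inf_{f\in\mathcal R}\iota(f)$.*

The maximum exists by Prop. 3.1(i).

**Proposition 3.2.** *(i) $\iota(E^\lambda_p)=\lambda$ unless $p$ is a point mass. (ii) For $c>0$, the function $cf(\cdot/c)$ has index $\iota(f)/c$. (iii) If $f$ is $C^2$ and $\lambda$ is finite, then $\iota(f)\ge\lambda$ if and only if*

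$$h^\top\nabla^2f(z)\,h\ge\lambda\operatorname{Var}_{\nabla f(z)}(h)\quad\text{for all }z,h.\tag{3}$$

*Proof.* (i) If the index exceeded $\lambda$, Eq. 2 at $z=0$ would give $E^\mu_q\le E^\lambda_p$ for some $q$ and some finite $\mu>\lambda$. For finite $\lambda$, comparing gradients at $0$ gives $q=p$, contrary to (E1). For $\lambda=-\infty$, the same comparison makes $q$ the point mass at each point of the support of $p$, which is impossible.

(ii) We have $cE_p^\lambda(v/c)=E_p^{\lambda/c}(v)$.

(iii) The second derivative of $f^{[\lambda]}$ at $u_\lambda(z)$ in the direction $(e^{\lambda z_i}h_i)_i$ is $e^{\lambda f(z)}$ times the left side of Eq. 3 minus its right side. Apply Prop. 3.1(iii). □

**Remarks.** In [18], a map is called risk-seeking if it is convex, which means $\iota\ge0$. The index refines this categorization. By Eq. 3, $-\iota$ is the largest local risk aversion in the sense of Pratt [14], where variance is measured with the agent's own decision weights $\nabla f(z)$.

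## 4 Classification

### 4.1 The Ruin Game

Throughout Sec. 4.1 and 4.2, $\mathcal K$ is a closed class. The first lemma is the usual lattice argument of Stone–Weierstrass type. It shows that one-sided bounds suffice.

**Lemma 4.1.** *Let $\lambda\in[-\infty,\infty]$. If for every probability vector $p$ the class $\mathcal K$ contains a prospect map $G_p\le E^\lambda_p$, then $\mathcal C_\lambda\subset\mathcal K$.*

*Proof.* Let $f\in\mathcal C_\lambda$ and let $z^1,z^2,\dots$ be dense in its domain. The function
$$f_k(v):=\max_{j\le k}\{f(z^j)+G_{p(z^j)}(v-z^j)\}$$
lies in $\mathcal K$. It is at most $f$ by Eq. 2, and it equals $f$ at $z^1,\dots,z^k$. By Eq. 1, $f_k\to f$. □

The next lemma is the main step. It turns an inequality near one point into a global one, by a gambler's ruin game in which neighboring states have almost equal values.

**Lemma 4.2.** *Let $\lambda$ be finite, $q\in(0,1)$ and $\delta>0$. Suppose $\mathcal K$ contains a prospect map $g$ with*
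$$g(s,t)\le E^\lambda_q(s,t)\quad\text{whenever }|s-t|\le\delta .$$
*Then $\mathcal C_\lambda\subset\mathcal K$.*

*Proof.* Let $m$ be even and consider states $0,\dots,2m$. For $0<j<2m$, let $(j',j'')$ be $(j+1,j-1)$ if $j$ is even, and $(j-1,j+1)$ if $j$ is odd. The alternation cancels the drift caused by $q\neq1/2$.

Define functions of $(s,t)$ by $V^k_0:=t$, $V^k_{2m}:=s$ and, for $0<j<2m$,
$$V^0_j:=s\vee t,\qquad V^{k+1}_j:=g(V^k_{j'},V^k_{j''}).$$
By Eq. 1, $V^1\le V^0$ and $V_j^k\ge\min(s,t)$. By monotonicity, $V^k_j$ decreases to a prospect map $V_j\in\mathcal K$, and $V_j=g(V_{j'},V_{j''})$ for $0<j<2m$.

We compare $V_j$ with an entropic map. Put $\beta_0:=0$, and let $\beta_{j+1}-\beta_j$ be $(1-q)/m$ for even $j$ and $q/m$ for odd $j$. Then
$$\beta_m=\tfrac12,\qquad\beta_{2m}=1,\qquad\beta_j=q\beta_{j'}+(1-q)\beta_{j''}.$$
By (E2), the functions $U_j:=E^\lambda_{\beta_j}(s,t)$ satisfy $U_j=E^\lambda_q(U_{j'},U_{j''})$. They agree with $V_j$ at $j=0$ and $j=2m$. Given $L$, take $m$ so large that $|U_{j+1}-U_{j-1}|\le\delta/2$ for all $j$ whenever $|s-t|\le L$.

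Fix such a pair $(s,t)$ and suppose $c:=\max_j(V_j-U_j)>0$. Let $j$ be the smallest maximizer. Then $0<j<2m$, and for some $\eta\in(0,\delta/2]$,
$$V_{j+1}\le c+\tilde U_{j+1},\qquad V_{j-1}\le c+\tilde U_{j-1},$$
where $\tilde U_{j+1}:=U_{j+1}$ and $\tilde U_{j-1}:=U_{j-1}-\eta$. These two numbers differ by at most $\delta$. Since $E^\lambda_q$ is strictly increasing in each argument,
$$V_j\le c+g(\tilde U_{j'},\tilde U_{j''})\le c+E^\lambda_q(\tilde U_{j'},\tilde U_{j''})<c+U_j .$$
This contradicts the choice of $j$. Hence $V_m\le E^\lambda_{1/2}$ for $|s-t|\le L$.

Letting $L\to\infty$ along a subsequence, we obtain a prospect map $G\in\mathcal K$ with $G\le E^\lambda_{1/2}$ on $\mathbb R^2$. Suppose all $2^kp_i$ are integers. Compose $G$ along a complete binary tree of depth $k$ in which $2^kp_i$ leaves carry $v_i$. By (E2), the result is a prospect map $G_p\le E^\lambda_p$. For general $p$, approximate by such vectors and take a subsequential limit. Lemma 4.1 completes the proof. □

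### 4.2 The Chain of Closed Classes

**Lemma 4.3.** *If $\mathcal K$ contains a function $g\notin\mathcal C_\lambda$ of two arguments, then $\mathcal C_\mu\subset\mathcal K$ for some $\mu<\lambda$.*

*Proof.* By Prop. 3.1(i), $g\notin\mathcal C_\mu$ for some finite $\mu<\lambda$. Put $\phi(d):=g(d,0)$ and $\psi:=u_\mu\circ\phi\circ u_\mu^{-1}$. Translation invariance gives
$$g^{[\mu]}(w_1,w_2)=\begin{cases}\mu w_2\,\psi\big(w_1/(\mu w_2)\big),&\mu\ne0,\\ w_2+\psi(w_1-w_2),&\mu=0,\end{cases}$$
with $\mu w_2>0$ in the first case. Both expressions are convex if $\psi$ is convex. So $\psi$ is not convex, and there are $d_1<d_2<d_3$ such that $\psi$ lies strictly above its chord over $[u_\mu(d_1),u_\mu(d_3)]$ at the point $u_\mu(d_2)$.

As $\beta$ runs from $0$ to $1$, the difference $E^\mu_\beta(d_3,0)-E^\mu_\beta(d_1,0)$ runs continuously from $0$ to $d_3-d_1$. By Eq. 1, it equals $\phi(d_3)-\phi(d_1)$ for some $\beta$. Then
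$$D(d):=\phi(d)-E^\mu_\beta(d,0)$$
has the same value $c$ at $d_1$ and $d_3$. By (E4), the function $c+E^\mu_\beta(\cdot,0)$ is the chord in the coordinates $u_\mu$. Hence $D(d_2)>D(d_1)\vee D(d_3)$. This inequality survives a small change of $\beta$, so we may assume $0<\beta<1$.

It follows that $D$ has a local maximum at some $d_0$. By (E3),
$$g(s+d_0,t)-\phi(d_0)\le E^\mu_\beta(s+d_0,t)-E^\mu_\beta(d_0,0)=E^\mu_q(s,t)\tag{4}$$
for small $|s-t|$, with $q\in(0,1)$. The left side is a prospect map in $\mathcal K$, so Lemma 4.2 applies. □

**Lemma 4.4.** *If $\mathcal C_\lambda\subsetneq\mathcal K$, then $\mathcal K\setminus\mathcal C_\lambda$ contains a function of two arguments.*

*Proof.* Let $f\in\mathcal K\setminus\mathcal C_\lambda$. Then $\lambda>-\infty$.

Suppose $\lambda$ is finite. Then $f^{[\lambda]}$ is not convex on some segment $[u_\lambda(y),u_\lambda(y')]$. Put $b:=\|y'-y\|_\infty$, and choose $\beta_i\in[0,1]$ with $E^\lambda_{\beta_i}(b,-b)=y_i'-y_i$. The functions $h_i:=y_i+E^\lambda_{\beta_i}$ lie in $\mathcal C_\lambda\subset\mathcal K$. The map $h=(h_1,\dots,h_n)$ sends $(0,0)$ to $y$ and $(b,-b)$ to $y'$, and it is affine in the coordinates $u_\lambda$ by (E4). Hence $g:=f\circ h$ lies in $\mathcal K$, and $g^{[\lambda]}$ is not convex.

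Suppose $\lambda=\infty$. Take $y,y'$ as in Prop. 3.1(iv) and put $g(s,t):=f((y+s)\vee(y'+t))$. Then $g\in\mathcal K$. For large $b$,
$$g(0,0)>f(y)\vee f(y')=g(0,-b)\vee g(-b,0),$$
so $g\notin\mathcal C_\infty$. □

**Theorem 4.1.** *The closed classes are exactly the classes $\mathcal C_\lambda$, $\lambda\in[-\infty,\infty]$, and these are pairwise distinct. Every family $\mathcal R$ satisfies*
$$\langle\mathcal R\rangle=\mathcal C_{\lambda}=\big\langle\{E^{\lambda}_{1/2}\}\big\rangle,\qquad\lambda=\iota(\mathcal R).$$

*Proof.* The classes are closed by Prop. 3.1(ii) and distinct by Prop. 3.2(i).

Given $\mathcal K$, the set $\Lambda:=\{\mu:\mathcal C_\mu\subset\mathcal K\}$ contains $\infty$ by Prop. 3.1(iv). Let $\lambda:=\inf\Lambda$. Each $E^\lambda_p$ is a limit of maps $E^\mu_p$ with $\mu\in\Lambda$, and so lies in $\mathcal K$. Lemma 4.1 gives $\mathcal C_\lambda\subset\mathcal K$. If this inclusion were strict, Lemmas 4.4 and 4.3 would give an element of $\Lambda$ below $\lambda$. Hence $\mathcal K=\mathcal C_\lambda$.

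The smallest of these classes that contains $\mathcal R$ is $\mathcal C_{\iota(\mathcal R)}$. The last equality follows from Prop. 3.2(i). □

The theorem limits what can be inferred about an agent whose internal description of a task is unknown. Call finitely many observed valuations $(v^j,y_j)$ *$\lambda$-consistent* if there are probability vectors $p^j$ with
$$y_k\ge y_j+E^\lambda_{p^j}(v^k-v^j)\quad\text{for all }j,k .$$

**Corollary 4.1.** *Observations produced by an $\mathcal R$-scheme are $\iota(\mathcal R)$-consistent. Observations that are $\lambda$-consistent for some $\lambda>\iota(\mathcal R)$ are reproduced exactly by an $\mathcal R$-scheme.*

*Proof.* The first claim is Eq. 2. For the second, approximate $E^{\iota(\mathcal R)}_{p^j}$ by a scheme value $G_j$ that has $G_j(0)=0$ and uses only the exits in the support of $p^j$. If $v^k-v^j$ is constant on this support, then $G_j$ and $E^\lambda_{p^j}$ agree at $v^k-v^j$. At the other points $v^k-v^j$, a good enough approximation gives $G_j<E^\lambda_{p^j}$ by (E1). Hence $\max_j\{y_j+G_j(v-v^j)\}$ equals $y_k$ at $v^k$. □

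### 4.3 Schemes without Decisions

Let $\check f(v):=-f(-v)$ and $\check{\mathcal R}:=\{\check f:f\in\mathcal R\}$. This reflection exchanges risk aversion and risk seeking.

**Theorem 4.2.**

*(i) $\langle\mathcal R\rangle_0=\langle\mathcal R\rangle$ if and only if $\iota(\check{\mathcal R})=-\infty$.*

*(ii) If $\iota(\mathcal R)=-\infty$, then $\langle\mathcal R\rangle_0=\{f:\iota(\check f)\ge\iota(\check{\mathcal R})\}$.*

*(iii) $\langle\mathcal R\rangle_0$ contains all topical functions if and only if $\iota(\mathcal R)=\iota(\check{\mathcal R})=-\infty$.*

*Proof.* We first show that $\min(s,t)$ lies in $\langle\mathcal R\rangle_0$ exactly when $\iota(\mathcal R)=-\infty$. The condition is necessary because the minimum has index $-\infty$. If it holds, Theorem 4.1 gives scheme values $V_k\to\min$. In the $k$-th scheme, keep only one action per state, chosen to be optimal when both exits pay $0$. The value $W_k$ of this uncontrolled scheme has $W_k(0,0)=V_k(0,0)$. By Eq. 1,
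$$V_k(0,0)+\min(s,t)\le W_k(s,t)\le V_k(s,t).$$
Hence $W_k\to\min$.

Negating all rewards shows that $\langle\check{\mathcal R}\rangle_0$ is the reflection of $\langle\mathcal R\rangle_0$. So $\vee\in\langle\mathcal R\rangle_0$ exactly when $\iota(\check{\mathcal R})=-\infty$, which proves (i). Part (ii) is (i) applied to $\check{\mathcal R}$, together with Theorem 4.1. Part (iii) follows from (i) and Theorem 4.1. □

**Remark.** We do not classify $\langle\mathcal R\rangle_0$ when both indices exceed $-\infty$.

### 4.4 Size of the Simulation

**Theorem 4.3.** *Let $\iota(\mathcal R)<\lambda<\infty$, $n\ge2$ and $L>0$. Put $\kappa:=(n-1)/2$ if $\iota(\mathcal R)>-\infty$, and $\kappa:=n-1$ otherwise. The following hold for small $\epsilon$, with constants independent of $f$ and $\epsilon$.*

*(i) Every prospect map $f\in\mathcal C_\lambda$ on $\mathbb R^n$ is approximated within $\epsilon$ on $[-L,L]^n$ by an $\mathcal R$-scheme of size $O(\epsilon^{-\kappa}\log\frac1\epsilon)$ with rewards $O(1)$.*

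*(ii) If $\mathcal R$ is finite and rewards are restricted to a fixed bounded interval, some such $f$ requires size $\Omega(\epsilon^{-(n-1)/2}/\log\frac1\epsilon)$.*

*Proof.* Write $\iota:=\iota(\mathcal R)$.

(i) *A fixed building block.* By (E1), the function $E^\iota_{1/2}(d,0)-E^\lambda_{1/2}(d,0)$ vanishes at $d=0$ and is negative elsewhere. By Theorem 4.1, there is therefore a scheme value $V$ such that the maximum of $V(d,0)-E^\lambda_{1/2}(d,0)$ over $|d|\le4L+1$ is attained at some $|d_0|\le1$. Put $G(s,t):=V(s+d_0,t)-V(d_0,0)$. For some $q\in(0,1)$,
$$E^\iota_q(s,t)\le G(s,t)\le E^\lambda_q(s,t)\quad\text{whenever }|s-t|\le4L.\tag{5}$$
The upper bound follows as in Eq. 4. The lower bound is Eq. 1 if $\iota=-\infty$. Otherwise Eq. 2 gives it with some weight, which must be $q$ by comparison of gradients at $0$. Exchanging the arguments if necessary, assume $q\ge1/2$.

*Other probabilities.* Suppose a prospect map $H$ satisfies Eq. 5 with weight $\beta$. By (E2), $G(H,t)$ and $G(H,s)$ satisfy it with weights $q\beta$ and $q\beta+1-q$. The images of $[0,1]$ under these two contractions cover $[0,1]$. Starting from $H=t$, we thus reach any weight within $q^k$ in $k$ steps.

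Every lottery $p$ on $n$ outcomes is a sequence of $n-1$ binary lotteries. So $O(\log\frac1\epsilon)$ copies of $G$ give a prospect map $G_p$ with
$$E^\iota_{p'}(v)\le G_p(v)\le E^\lambda_{p'}(v)\quad\text{for }\|v\|_H\le4L,\qquad\|p'-p\|_1\le\epsilon.\tag{6}$$
Eq. 5 applies at each step, since all intermediate values lie between $\min_iv_i$ and $\max_iv_i$.

*The scheme.* By translation invariance, it suffices to approximate $f$ on $B:=\{v:v_n=0,\ \|v\|_H\le2L\}$. For $z,v\in B$, put
$$\ell_z(v):=f(z)+E^\lambda_{p(z)}(v-z),\qquad W_z(v):=f(z)+G_{p(z)}(v-z).$$
By Eq. 6 and Eq. 2, $W_z\le\ell_z+O(\epsilon)\le f+O(\epsilon)$. For a finite set $Z\subset B$, the function $\max_{z\in Z}W_z$ is the value of a scheme of size $O(|Z|\log\frac1\epsilon)$ with bounded rewards. If $Z$ is an $\epsilon$-net, this function is at least $f-2\epsilon$, because $W_z(z)=f(z)$. This gives the exponent $n-1$.

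For finite $\iota$, Eq. 6 and (E1) also give
$$W_z(v)\ge\ell_z(v)-O(\epsilon+\|v-z\|_\infty^2).$$
We choose $Z$ by Dudley's method [4]. Let $w(z)$ and $\xi(z)$ be the first $n-1$ coordinates of $u_\lambda(z)$ and of the gradient of $\ell_z^{[\lambda]}$. By (E4), the points $w(z)+\xi(z)$ lie in a bounded subset of $\mathbb R^{n-1}$ that does not depend on $f$. Cut this set into $O(\epsilon^{-(n-1)/2})$ cubes of side $\sqrt\epsilon$, and put into $Z$ one point $z$ for each occupied cube.

Given $v\in B$, let $z\in Z$ belong to the same cube. Put $a:=w(v)-w(z)$ and $b:=\xi(v)-\xi(z)$. The inequalities $\ell_z(v)\le f(v)$ and $\ell_v(z)\le f(z)$ give
$$0\le u_\lambda(f(v))-u_\lambda(\ell_z(v))\le a\cdot b .$$
Moreover $|a|^2+2a\cdot b\le|a+b|^2\le n\epsilon$. Hence $\|v-z\|_\infty^2$ and $f(v)-\ell_z(v)$ are both $O(\epsilon)$, and $W_z(v)\ge f(v)-O(\epsilon)$. Rescaling $\epsilon$ proves (i).

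(ii) We adapt the packing argument for convex functions [3]. Let $e:=E^{\lambda+1}_{p}$ with $p$ uniform. For $z,v\in[-L,L]^{n-1}\times\{0\}$, now put
$$\ell_z(v):=e(z)+E^\lambda_{p[(\lambda+1)z]}(v-z).$$
By (E3) and (E1), $e(v)-\ell_z(v)\ge c\|v-z\|_\infty^2$ for a constant $c>0$, because all tilted probabilities involved are bounded away from $0$.

Let $Z\ni0$ be a grid of mesh $\sqrt{5\epsilon/c}$ in this set. The functions $\max_{z\in A}\ell_z$ with $0\in A\subset Z$ are $2^{|Z|-1}$ prospect maps in $\mathcal C_\lambda$. Any two of them differ by at least $5\epsilon$ at some grid point.

Rounding the rewards of a scheme of size at most $s$ to multiples of $\epsilon/s$ changes its value by at most $\epsilon$. There are $(s/\epsilon)^{O(s)}$ rounded schemes, and each is within $2\epsilon$ of at most one of the maps above. If size $s$ suffices for all of them, then $s\log(s/\epsilon)=\Omega(|Z|)=\Omega(\epsilon^{-(n-1)/2})$. This proves (ii). □

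## 5 Finite-stage, Discounted and Average Prospect

Let $\mathcal S$ be a second family and $M$ an $\mathcal S$-MDP. An *$\mathcal R$-refinement of period $K$* is an $\mathcal R$-MDP $M'$ that keeps the states, actions and rewards of $M$. Each pair $(x,a)$ now leads deterministically into its own $\mathcal R$-scheme, whose exits are the successors of $(x,a)$. Every path from $x$ to an exit has length $K$.

We treat the rewards $r$ of $M$ as variables, and the schemes may not depend on them. Without this restriction, the values of $M$ could simply be written into the auxiliary rewards. Primes denote optimal prospects in $M'$, restricted to the states of $M$.

**Theorem 5.1.** *Each of the following statements is equivalent to $\iota(\mathcal R)\le\iota(\mathcal S)$. In each, $M$ ranges over all $\mathcal S$-MDPs and $L,\epsilon$ over all positive numbers.*

*(a) For every $T$, some $\mathcal R$-refinement satisfies $\|J'_{KT}-J^*_T\|_\infty\le\epsilon$ for all $\|r\|_\infty\le L$.*

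*(b) For every $\alpha\in(0,1)$, some $\mathcal R$-refinement, with discount factor $\gamma=\alpha^{1/K}$, satisfies $\|J'_\gamma-J^*_\alpha\|_\infty\le\epsilon$ for all $\|r\|_\infty\le L$.*

*(c) Some $\mathcal R$-refinement satisfies $\|KJ'-J^*\|_\infty\le\epsilon$ for all $r$ for which the optimality equation of $M$ has a solution with $\|h\|_H\le L$.*

*Proof.* *Sufficiency.* Let $\iota(\mathcal R)\le\iota(\mathcal S)$ and $\eta,L'>0$. By Theorem 4.1, there are scheme values $V_{x,a}$ within $\eta$ of $R(\cdot|x,a)$ on $\|v\|_\infty\le L'$. By inserting deterministic waiting states with reward $0$, we give all their paths a common length $H$. With $K=H+1$, one period of $M'$ acts as an operator $F'$ with topical coordinates, and $\|F'(v)-F(v)\|_\infty\le\eta$ for $\|v\|_\infty\le L'$.

(a) Take $L'=TL$, so that $\|F^t(0)\|_\infty\le L'$ for $t\le T$. Nonexpansiveness gives $\|F'^T(0)-F^T(0)\|_\infty\le T\eta$.

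(b) Take $L'=L/(1-\alpha)$. Choose a larger $K$ and put $K-H-1$ waiting states before each scheme. One period now acts as the $\alpha$-contraction
$$F'_\alpha(v)(x)=\max_a\{r(x,a)+\gamma^{K-H}V^\gamma_{x,a}(v)\},$$
where $V^\gamma_{x,a}$ is the $\gamma$-discounted value of the scheme. As $K\to\infty$, we have $\gamma^{K-H}\to\alpha$, and $V^\gamma_{x,a}\to V_{x,a}$ uniformly on bounded sets. So for large $K$ and all $\|r\|_\infty\le L$, we have $\|F'_\alpha(J^*_\alpha)-J^*_\alpha\|_\infty\le2\eta$. Hence $\|J'_\gamma-J^*_\alpha\|_\infty\le2\eta/(1-\alpha)$.

(c) Take $L'=L$ and translate $h$ so that $\|h\|_\infty\le L$. Then
$$h+\rho-\eta\le F'(h)\le h+\rho+\eta .$$
By iteration, every policy of $M'$ earns at most $T(\rho+\eta)+2L$ in $T$ periods. The stationary policy attaining $F'(h)$ earns at least $T(\rho-\eta)-2L$. An incomplete period contributes a bounded amount. Hence $|KJ'-\rho|\le\eta$.

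In each case it remains to take $\eta$ small.

*Necessity.* Put $\lambda:=\iota(\mathcal R)$ and let $f\in\mathcal S$ have $n$ arguments. Let $M$ have one action per state. State $0$ pays nothing and leads to states $1,\dots,n$, evaluated by $f$. State $i$ pays $\theta_i$. For (a) and (b), it then moves to an absorbing state with reward $0$. For (c), it returns to $0$. A scheme with one exit only adds a constant. Below, $V$ is the value of the scheme at state $0$, and $c$ is a vector independent of $\theta$.

For (a), $J_2^*(0)=f(\theta)$ and $J'_{2K}(0)=V(\theta+c)$. For (c), the optimality equation is solved by $\rho=f(\theta)/2$, $h(0)=0$ and $h(i)=\theta_i-\rho$. In the same way, $KJ'=V(\theta+c)/2$. In both cases, letting $L\to\infty$ and $\epsilon\to0$ shows that $f\in\mathcal C_\lambda$.

For (b), $J^*_\alpha(0)=\alpha f(\theta)$. In the first period of $M'$, multiply the values and rewards at depth $t$ by $\gamma^t$. This removes the discount and replaces each map $g$ used at that depth by $\gamma^{t+1}g(\cdot/\gamma^{t+1})$, where $\alpha\le\gamma^{t+1}\le1$. By Prop. 3.2(ii), $J'_\gamma(0)=W(\alpha\theta)$ for some $W\in\mathcal C_{\min(\lambda,\lambda/\alpha)}$. In the limit, $\alpha f(\cdot/\alpha)$ lies in this class, that is,
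$$\iota(f)/\alpha\ge\min(\lambda,\lambda/\alpha).$$
Letting $\alpha\to1$ gives $\iota(f)\ge\lambda$. □

**Remark.** The estimate in (b) remains valid when actions of $M$ are deleted. It therefore holds for every deterministic stationary policy of $M$, completed by optimal auxiliary decisions. Consequently, an optimal deterministic stationary policy of $M'$ restricts to a $2\epsilon$-optimal policy of $M$.

**Discussion.** The chain also describes one price of generality. Classical MDPs can be solved by linear programming over the set $\{v:v\ge F_\alpha(v)\}$. Grand-Clément and Petrik [6] obtained convex programs for regularized robust MDPs by an exponential change of variables. A fixed change of variables works exactly for the families that do not generate everything.

**Corollary 5.1.** *We have $\iota(\mathcal R)>-\infty$ if and only if there is a continuous, strictly increasing $\varphi:\mathbb R\to\mathbb R$ such that $\{\varphi(v):v\ge F_\alpha(v)\}$ is convex for all $\mathcal R$-MDPs and all $\alpha\in(0,1)$. One can then take $\varphi=u_\lambda$ for any finite $\lambda\le\min(\iota(\mathcal R),0)$.*

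*Proof.* For such $\lambda$, the class $\mathcal C_\lambda$ contains $\mathcal R$ and all expectations. It therefore contains $(v,t)\mapsto F_\alpha(v)(x)+(1-\alpha)t$. Apply Prop. 3.1(iii) and set $t=0$.

Now let $\iota(\mathcal R)=-\infty$. Given $\varphi$, define $m\in(0,1)$ by $2\varphi(m)=\varphi(0)+\varphi(1)$. By Theorem 4.1, there are a scheme and an $\alpha<1$ whose discounted value $V^\alpha$ is within $m/3$ of the minimum on $[0,1]^2$. Make the two exits absorbing, with reward $0$. The projection of $\{v\ge F_\alpha(v)\}$ to the exits and the start is
$$\{(s,t,y):s,t\ge0,\ y\ge V^\alpha(s,t)\}.$$
It contains $(0,1,m/3)$ and $(1,0,m/3)$, but not $(m,m,m/3)$. So its image under $\varphi$ is not convex. □

The corollary does not rule out convex formulations that use additional variables or depend on the instance.

## 6 Examples

We assume that at least one transition law $p$ is not a point mass.

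**Classical MDPs and entropic maps.** The expectation has index $0$ and generates exactly the convex topical functions. The entropic map with parameter $\lambda$ has index $\lambda$. Thus a more risk-averse exponential utility simulates a less risk-averse one, and never the reverse.

**Robust maps, conditional value at risk and mean-semideviation.** Consider the maps
$$\inf_{q\in\mathcal P}q\cdot v,\qquad\sup_m\Big\{m-\frac1\tau\sum_ip_i(m-v_i)_+\Big\},\qquad p\cdot v-c\sum_ip_i(p\cdot v-v_i)_+,$$
where $\mathcal P$ contains at least two probability vectors, $0<\tau<1$ and $0<c\le1$. They are positively homogeneous, concave and not linear.

By Prop. 3.2(ii), a positively homogeneous map has index $-\infty$, $0$ or $\infty$. If it is not convex, the index is $-\infty$. So each single map above simulates every prospect map, however weak its risk aversion. This gives a dynamic meaning to first-order risk aversion [17]. By Theorem 4.2(ii), its uncontrolled schemes generate exactly the concave topical functions, unless the map is a minimum of coordinates.

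**Choquet integrals.** These are also positively homogeneous. If a Choquet integral is neither convex nor concave, as the median of three outcomes is, then it and its reflection both have index $-\infty$. By Theorem 4.2(iii), it generates every topical function without decisions.

**Utility-based shortfall** [19]. Let $U$ be $C^2$, with $U'>0$ and $U(0)=0$. Define $f$ by $\sum_ip_iU(v_i-f(v))=0$. With $q:=\nabla f(v)$, implicit differentiation gives
$$h^\top\nabla^2f(v)\,h=\sum_iq_i\,\frac{U''}{U'}\big(v_i-f(v)\big)\,(h_i-q\cdot h)^2 .$$
By Eq. 3, $\iota(f)\ge\inf_tU''(t)/U'(t)$. For $v=(t,0)$, $h=(1,0)$ and $p_1\to0$, the expression divided by $\operatorname{Var}_q(h)$ tends to $U''(t)/U'(t)$. Hence the family obtained from all $p$ has
$$\iota=\inf_t\frac{U''(t)}{U'(t)} .$$
A mixed risk-preference of this kind generates the same class as the entropic map with its largest Arrow–Pratt coefficient.

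## 7 Two Simple Betting Games

We return to the agents of the introduction. For a scheme with two exits and value $V$, the prices of the two bets are $V(100,0)-V(0,0)$ and $V(0,100)-V(0,0)$.

**Mean-semideviation.** On a fair coin with $c=0.04$, the map is
$$g(s,t)=0.51\min(s,t)+0.49\max(s,t).$$
In the ruin game of Lemma 4.2, the agent behaves as if every step moved toward the worse exit with probability $0.51$. The gambler's ruin formula gives
$$V_m(s,t)=\min(s,t)+\frac{|s-t|}{1+(51/49)^m}.$$
For $m=200$ the denominator exceeds $2900$. In a sufficiently long truncation of the game, both bets are therefore worth less than four cents.

**Exponential utility.** With $\lambda=-0.01$, the fair bet is worth $E^\lambda_{1/2}(100,0)\approx37.99$. Every scheme value lies in $\mathcal C_\lambda$, so Eq. 2 gives $V(s,t)-V(0,0)\ge E^\lambda_\beta(s,t)$ for some $\beta$. One of the weights $\beta$ and $1-\beta$ is at least $1/2$. Hence, in every scheme, one of the two bets is worth more than \$37.9.
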